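# A short proof of the space-time tradeoff for nearest neighbor search with multiple filters

Claude

*Autonomous unpublished manuscript*

## Abstract

In nearest neighbor search with multiple filters (MultiFilterANN), each of $n$ vectors carries some of $m$ labels. A query asks for an approximately closest vector among those that carry all of its labels. The main theorem of Anonymous (n.d.) answers such queries with $O(n^{1-\delta})$ set intersections and $\tilde O(n^{1-\varepsilon\delta})$ distance comparisons, at a space overhead of $2^{O(m\sqrt\delta\log^2 m)}$. Its proof rests on the subset query data structure of Charikar, Indyk and Panigrahy.

We prove the theorem without using any result on subset queries:

- The labels are handled by one greedy partition of the dataset, with no sampling and no recursion.
- The same argument gives the smaller overhead $(e/\delta^2)^{\delta m}$, in line with a recent bound for subset queries.

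The only outside ingredient is ordinary nearest neighbor search without labels.

## 1 Introduction

Vector search is often combined with hard constraints, as when a user wants the document most similar to a given one among those containing several keywords. With $m$ possible labels there are two obvious solutions. One scans all $n$ points. The other builds a separate index for each of the $2^m$ label sets.

Theorem 4.1 of Anonymous (n.d.), which we call the *source paper*, gives a tradeoff between these extremes. It finds a $(1+\varepsilon)$-approximate filtered nearest neighbor with probability $0.99$, using $O(n^{1-\delta})$ set intersections, $\tilde O(n^{1-\varepsilon\delta})$ distance comparisons, and space

$$\tilde O\Big(n^{1-\delta}\,(m+dn^{\delta}+n^{3\delta})\,2^{O(m\sqrt\delta\log^2 m)}\Big). \tag{1}$$

Most of the work in that proof lies in the three-level structure of Charikar et al. (2002). The simplest replacement we know of is the recursive structure of Gajulapalli et al. (2026). We ask how much of either the theorem needs.

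**Our Contributions.**

- We give a direct proof. Its only lemma about labels comes from one greedy rule. A single inequality then bounds both the number of parts that a query visits and the number of points that it scans.
- We keep the query bounds and success probability, and replace the last factor of (1) by $(e/\delta^2)^{\delta m}$. An overhead of this form is already known for subset queries (Gajulapalli et al., 2026). Our contribution is the shorter argument.

## 2 Preliminaries

The dataset $X$ has $n$ points in $\mathbb R^d$, and each $x\in X$ has a label set $S_x\subseteq[m]$, where $m\ge1$. For $Y\subseteq X$ and $T\subseteq[m]$, write

$$Y[T]=\{x\in Y: T\subseteq S_x\}.$$

**Definition 2.1 (MultiFilterANN).** *A query is a vector $q$ with a label set $S_q$. The points of $X[S_q]$ are called feasible. A correct answer is a feasible point whose Euclidean distance to $q$ is at most $1+\varepsilon$ times that of the closest feasible point, or "none" if no point is feasible.*

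We take $0<\varepsilon<1$ and $0<\delta\le1$, the ranges implicit in the source paper. As usual $\varepsilon$ is fixed, while $\delta$ may depend on $n$ and $m$. The notation $\tilde O$ hides powers of $\log n$, and success probabilities refer to each fixed query.

Space is counted in words. A *set intersection* is a difference or containment test on two label sets. We charge all work on vectors, including hashing, at one *distance comparison* per $d$ operations.

We use the following standard result as a black box.

**Theorem 2.2 (Unfiltered search; Andoni et al., 2017; Har-Peled et al., 2012).** *Every nonempty set of at most $b$ points in $\mathbb R^d$ has a randomized index of size $\tilde O(db+b^3)$ that answers a query with $\tilde O(b^{1-\varepsilon})$ distance comparisons. The answer is always a point of the set, and it is a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $0.99$.*

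This is the label-free case of the theorem to be proved, with $\delta=1$, and the source paper also imports it. Appendix B states the published results and checks the parameters.

## 3 Related Work

The subset query problem asks only whether $X[S_q]$ is empty. The solution of Charikar et al. (2002), as used in the source paper, samples labels, builds a representative set for each pattern on the sample, and groups points by their difference from the representative. For $m=O(\log n)$, better randomized bounds follow from variants of k-d trees (Chan, 2017) and from communication protocols (Andoni et al., 2025).

The closest work is Gajulapalli et al. (2026), which gives a deterministic structure for the decision and reporting problems with overhead $2^{O(\delta m\log(1/\delta))}$. Two ideas below are theirs. One is to extract greedily groups of points that share labels. The other is to tabulate short queries, and to answer a long query by scanning the list for a few of its labels. Our partition can be viewed as a flattened form of their recursion. Placing an unfiltered index on each block of $n^\delta$ points is the idea of the source paper.

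Peeling off the sets that contain a maximal popular core is also a known device. It is the spread approximation procedure of Kupavskii & Zakharov (2022, Section 3.1), and related steps appear in Alweiss et al. (2021) and in the density-restoring partition of Göös et al. (2017). We measure popularity against the original size $n$, rather than the size of the remainder, which makes the cost of a query immediate to add up.

## 4 Theoretical Analysis

We first describe the recursive argument, to make clear which steps disappear.

**Summary of the recursive approach.** In our language, Gajulapalli et al. (2026) repeatedly remove a large group of points sharing $k$ labels. Among the points left over, any $k$ labels select a short list. Each removed group becomes a new instance with $k$ fewer labels. The recursion has about $1/\delta$ levels, parameters that change from level to level, and two base cases. Space and query time are each bounded by induction.

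**Removing the recursion.** We give each label set $R$ a *quota* $t(R)$, which falls geometrically from $n$ to $n^\delta$ as $|R|$ grows from $0$ to $m$. We take a largest $R$ carried by at least $t(R)$ of the remaining points, remove these points as one part, and repeat. No part is partitioned again by this rule.

Within a part, a query can ignore the labels of $R$. If few of its labels remain, we have stored exactly its feasible points, together with unfiltered indices on them. If many remain, then the choice of $R$ guarantees that a few of them already cut the part down to at most $n^{-\delta}t(R)$ points, which we scan. The quotas of the parts sum to at most $2n$. This yields the following theorem, proved in full in Appendix A.

**Theorem 4.1 (Main guarantee).** *Let $E=(e/\delta^2)^{\delta m}$. MultiFilterANN has a data structure of size*

$$\tilde O\big(n^{1-\delta}(m+dn^\delta+n^{3\delta})\,E\big)$$

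*that answers each query correctly with probability at least $0.99$, using at most $4n^{1-\delta}$ set intersections and $\tilde O(n^{1-\varepsilon\delta})$ distance comparisons.*

Since $\ln(e/\delta^2)=1+4\ln(1/\sqrt\delta)\le4/\sqrt\delta$, we have $E\le e^{4m\sqrt\delta}$. Theorem 4.1 therefore implies (1), and with it the main theorem of the source paper.

The treatment of labels is deterministic and does not look at the vectors. Any unfiltered index can thus be substituted (Corollary A.2), including the graph indices considered in the source paper.

## References

Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

Alexandr Andoni, Thijs Laarhoven, Ilya Razenshteyn, and Erik Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017. arXiv:1608.03580.

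Alexandr Andoni, Piotr Indyk, and Ilya Razenshteyn. Approximate nearest neighbor search in high dimensions. In *Proceedings of the ICM*, 2018. arXiv:1806.09823.

Alexandr Andoni, Shunhua Jiang, and Omri Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761, 2025.

Anonymous. Graph-based algorithms for nearest neighbor search with multiple filters. Manuscript under double-blind review, n.d.

Timothy M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

Moses Charikar, Piotr Indyk, and Rina Panigrahy. New algorithms for subset query, partial match, orthogonal range searching, and related problems. In *ICALP*, 2002.

Mayur Datar, Nicole Immorlica, Piotr Indyk, and Vahab Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

Karthik Gajulapalli, Alexander Golovnev, Samuel King, and Sidhant Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

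Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

Sariel Har-Peled, Piotr Indyk, and Rajeev Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8:321–350, 2012.

Andrey Kupavskii and Dmitriy Zakharov. Spread approximations for forbidden intersections problems. arXiv:2203.13379, 2022.

## A Omitted Proofs of Section 4

### A.1 The partition

Define the quota of $R\subseteq[m]$ by

$$t(R)=n^{1-(1-\delta)|R|/m},\qquad\text{so that}\qquad n^\delta\le t(R)\le n.$$

**Lemma A.1.** *There is a partition of $X$ into parts $P_1,\dots,P_r$, with cores $R_1,\dots,R_r\subseteq[m]$, such that every point of $P_i$ carries all labels of $R_i$ and*

*(a) $\sum_i t(R_i)\le2n$, and hence $r\le2n^{1-\delta}$;*

*(b) $|P_i[T]|<t(R_i\cup T)$ whenever $T\not\subseteq R_i$.*

*Proof.* While the set $Y$ of unassigned points is nonempty, let $R_i$ be a largest label set with $|Y[R_i]|\ge t(R_i)$, or $R_i=\emptyset$ if there is none. Remove the nonempty part $P_i=Y[R_i]$.

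A part with empty core takes all of $Y$, so there is at most one, and its quota is $n$. Every other part has $t(R_i)\le|P_i|$. This proves (a). For (b), we have $P_i[T]=Y[R_i\cup T]$ at step $i$. The set $R_i\cup T$ is larger than $R_i$, so it missed its quota. ∎

### A.2 Proof of Theorem 4.1

*Proof.* If $n^\delta\le2$, then $n\le 2n^{1-\delta}$ and a linear scan meets all the bounds. So assume $1/\delta<\log_2n$. Put $k=\lceil2\delta m\rceil$ and $b=\lceil n^\delta\rceil$.

**Construction.** Take the partition of Lemma A.1. For every part $P_i$ and every $T\subseteq[m]$ with $|T|\le k$, store the list $P_i[T]$. Cut each list into blocks of $b$ points, the last possibly smaller, and build the index of Theorem 2.2 on each block. Any choice of one list from each part has at most

$$\sum_i\big(|P_i|/b+1\big)\le3n^{1-\delta} \tag{2}$$

blocks in total.

**Query.** For each part compute $D_i=S_q\setminus R_i$. The feasible points of $P_i$ are exactly $P_i[D_i]$.

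1. If $|D_i|\le k$, this list is stored. Query the index of each of its blocks, and keep the answers.
2. Otherwise, let $T_i$ consist of the first $k$ labels of $D_i$. Scan the stored list $P_i[T_i]\supseteq P_i[D_i]$, and keep its feasible points.

Return the kept point closest to $q$, or "none" if no point was kept.

**Correctness.** Every kept point is feasible. If feasible points exist, fix a closest one, $x^*$. Either $x^*$ is kept in case 2, or it lies in a block queried in case 1. With probability at least $0.99$, the index of that one block returns a point within distance $(1+\varepsilon)\|x^*-q\|_2$ of $q$.

**Query cost.** Case 2 can occur only if $m>k\ge2\delta m$. Then $\delta<1/2$, so $(1-\delta)k/m\ge\delta$. By Lemma A.1(b),

$$|P_i[T_i]|<t(R_i\cup T_i)=t(R_i)\,n^{-(1-\delta)k/m}\le t(R_i)\,n^{-\delta}.$$

By Lemma A.1(a), at most $2n^{1-\delta}$ points are scanned in all. We use one set intersection per part and one per scanned point, for a total of at most $4n^{1-\delta}$. By (2), querying the blocks and comparing the kept points takes $\tilde O(n^{1-\delta}b^{1-\varepsilon})=\tilde O(n^{1-\varepsilon\delta})$ distance comparisons.

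**Space.** Each part has $K=\sum_{j\le k}\binom mj$ lists. Since $\delta^kK\le(1+\delta)^m\le e^{\delta m}$ and $k\le2\delta m+1$,

$$K\le E/\delta\le E\log_2n.$$

By (2) there are at most $3Kn^{1-\delta}$ blocks, each taking space $\tilde O(dn^\delta+n^{3\delta})$. Each part also stores its core and a binary trie that locates a list in $O(m)$ time. These take $O(Kmn^{1-\delta})$ space in total. Finally, the labeled dataset takes $O(n(d+m))=O(Kdn)$ space, because $m\le K$. The sum is $\tilde O(n^{1-\delta}(m+dn^\delta+n^{3\delta})E)$. ∎

The proof used the index only through its stated guarantees, so it also gives the following.

**Corollary A.2.** *Suppose every subset of $X$ with at most $b=\lceil n^\delta\rceil$ points has an unfiltered index of size at most $\sigma$ that uses at most $\tau$ distance comparisons per query, where $\sigma\ge b$ and $\tau\ge1$. Then MultiFilterANN can be solved with the same approximation factor and success probability, using space $O(dn)+\tilde O(n^{1-\delta}(m+\sigma)E)$, at most $4n^{1-\delta}$ set intersections, and $O(n^{1-\delta}\tau)$ distance comparisons. The hidden constants do not depend on $\varepsilon$.*

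**Remark A.1.** The theorem makes no claim about preprocessing time, but a search over all $2^m$ cores can be avoided. Start from $R_i=\emptyset$, and add $k$ new labels at a time for as long as some such extension meets its quota. This preserves (a), and it preserves (b) for $k$-element sets $T$ disjoint from $R_i$, the only case used. The partition then takes time $K\cdot\mathrm{poly}(n,m)$.

## B Omitted Details of Section 2

The source paper obtains its unfiltered index from locality sensitive hashing (LSH) with exponent $1-\varepsilon$. The best Euclidean LSH exponent, $1/(1+\varepsilon)^2+o(1)$, is larger than this when $\varepsilon$ is near $1$. We therefore check Theorem 2.2 for the whole range $0<\varepsilon<1$.

A *$(c,\ell)$-near neighbor* structure returns a point within distance $c\ell$ of the query, with probability at least $2/3$, whenever some point lies within distance $\ell$. We use two published results about sets of $b$ points.

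- **Andoni et al. (2017)**; see also Andoni et al. (2018, Theorem 4.2). Let $c>1$ and $\rho_q,\rho_u\ge0$ satisfy $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$. Then there is a Euclidean $(c,\ell)$-near neighbor structure with space $b^{1+\rho_u+o(1)}+O(db)$ and query time $b^{\rho_q+o(1)}+db^{o(1)}$.
- **Har-Peled et al. (2012, Section 2)**, combined with independent repetition. For fixed $c'>c$, structures for the $(c,\ell)$-near neighbor problem yield a $c'$-approximate nearest neighbor structure with success probability $0.99$. Space and query time grow by a factor polylogarithmic in $b$.

For $1<c<2$, take $\rho_u=1$ and $\rho_q=((2-c)/c)^2$. The condition becomes $2c-1\ge\sqrt{2c^2-1}$, which holds because the squares differ by $2(c-1)^2$. At $c=1+\varepsilon$ we have $\rho_q<1-\varepsilon$, so the same is true for some slightly smaller $c$. Apply the second result with this $c$ and with $c'=1+\varepsilon$, and output an arbitrary point of the set if the search returns nothing. This gives Theorem 2.2.

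**Remark B.1.** For $\delta\le1/2$, basic LSH with exponent $1/c$ (Datar et al., 2004) already suffices for the source paper's theorem. Since $1/(1+\varepsilon)<1-\varepsilon/2$, the same reduction gives an index with $\sigma=\tilde O(db+b^2)$ and $\tau=\tilde O(b^{1-\varepsilon/2})$. Corollary A.2, applied with $2\delta$ in place of $\delta$, then gives the bounds of Theorem 4.1 with $E^2$ in place of $E$, which is still within (1).
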